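\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\vin}{v_{\mathit{in}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\Time}{\mathsf{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{The Cost of Random Testing Without a Reset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far randomization can replace memory in the coverage game between
a tester and a non-deterministic system. If the system can be reset, then
uniformly random testing reaches the maximal coverage in exponential time. We
show that without a reset, and with coverage goals that are single states, the
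cost is doubly exponential. A memoryless randomized tester can still reach the
maximal coverage with probability arbitrarily close to~$1$. However, for every
fixed number of memory states, reaching it with probability $1/2$ in a game
with $n$ states takes $2^{2^{\Theta(n)}}$ steps in the worst case, and requires
doubly exponentially small probabilities. With $k$ goals and $M$ memory states,
the worst-case time $T$ satisfies $\log\log T=\Theta((k/M)\log n)$, provided
that $k\ge 6M$ and $n\ge k^3$ is large. For memoryless testers the lower bound
extends to partial coverage: there are games in which $\Theta(n^{1/6})$ goals
can be covered in polynomial time, but every memoryless tester can be held to
$O(1+\log\log T/\log n)$ goals, in expectation, for $T$ steps.
\end{abstract}

\section{Introduction}

The quality of a test is commonly measured by its coverage: a model of the
system comes with a set of goals, and one counts the goals that the test
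exercises. Random testing is a cheap way to obtain coverage, since the tester
need not record what it has seen. In this paper we determine the price of this
saving when the system is non-deterministic and cannot be restarted.

Chatterjee, de Alfaro and Majumdar~\cite{CAM} model testing as a game on a
finite graph, in which the tester moves at some vertices and the system at the
others. The \emph{maximal coverage} is the largest number of goals that the
tester can force. They prove that the associated decision problem is
PSPACE-complete, and that it is coNP-complete for \emph{controllably recurrent}
games, where the tester can always force a return to the initial vertex. Their
treatment of the second case rests on randomization. A deterministic tester
keeps track of the goals it has covered, while a tester that moves uniformly
at random reaches the maximal coverage with no memory at all. We ask how much
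of this survives without a reset. If a goal may label two vertices, then
memoryless testers can fail whatever probabilities they use
(Section~\ref{sec:ext}). We therefore consider goals that are single vertices.
This includes the state coverage problem of~\cite{CAM}.

For such goals the reset can be dispensed with. In every game, a memoryless
tester reaches the maximal coverage with probability arbitrarily close to~$1$.
Its probabilities, however, can be doubly exponentially small, and its running
time doubly exponentially large (Theorem~\ref{thm:upper}).

Our main results show that this cannot be avoided. We construct strongly
connected games with $n$ vertices and $k$ goals, all of which a deterministic
tester with $k$ memory states covers in $2n$ steps. For each fixed $M$ there
are such games in which a randomized tester with $M$ memory states needs
$2^{2^{\Omega(n)}}$ steps to cover all goals with probability $1/2$
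(Theorem~\ref{thm:fixed}). We also determine how memory reduces the cost. For
$k\ge 6M$ and large $n\ge k^3$, the worst-case number of steps is
\[
  2^{\,n^{\Theta(k/M)}}
\]
(Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:main}). Allowing unlimited
time does not help unless the probabilities are correspondingly small. In
particular, if they must be written with polynomially many bits, then
randomization saves only a constant factor of memory in these games. A single
deterministic strategy of the system defeats all the testers, and it does not
observe their memory.

Finally, we consider partial coverage. We give games with $\Theta(n^{1/6})$
goals, all of which can be covered in polynomial time, where any memoryless
tester can be held to an expected $O(1+\log\log T/\log n)$ goals for $T$ steps
(Theorem~\ref{thm:partial}). With probabilities of polynomial bit length, the
expected coverage is bounded by a constant even in unlimited time.

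Games with single-vertex goals have been studied by Wang, Wu, Schewe and
Huang~\cite{WWSH}, who show that the maximal coverage problem for them is
coNP-complete. The traps in our upper bound are a variant of their pseudo
traps. For the objective of visiting all of $k$ target sets, deterministic
testers need $2^k-1$ memory states in the worst case, and $k$ states suffice if
the sets are singletons~\cite{FH,Bose}. The exchange of memory for randomness
is the subject of~\cite{CAH}, and Monmege, Parreaux and Reynier~\cite{MPR} show
that memoryless randomized strategies approach the value of shortest-path
games. Hierarchies of ever smaller probabilities are familiar from concurrent
reachability games~\cite{AHK}. Hansen, Kouck\'y and Miltersen~\cite{HKM} proved
that doubly exponentially small probabilities are necessary there, and memory
is traded against small probabilities for the Big Match in~\cite{HIK}. Those
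lower bounds use simultaneous moves. Our games are turn-based and have no
chance moves, and the small probabilities serve only to stand in for memory. We
know of no earlier doubly exponential lower bound for coverage games of perfect
information.

\section{Definitions}

We first define the games, and then the testers and the two resources that we
measure, time and patience. We write $\log$ for the logarithm to base~$2$.

\begin{definition}[Game graphs with goals]
A \emph{game graph} $\G=((V,E),(V_1,V_2),\vin,F)$ is given by:
\begin{enumerate}
\item a finite directed graph $(V,E)$ in which every vertex has a successor;
\item a partition of $V$ into the \emph{tester vertices} $V_1$ and the
\emph{system vertices} $V_2$;
\item an initial vertex $\vin$ and a set $F\subseteq V$ of \emph{goals}.
\end{enumerate}
We write $n=|V|\ge2$ and $k=|F|$. The case $F=V$ is \emph{state coverage}.
\end{definition}

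In the terms of~\cite{CAM}, each proposition labels exactly one vertex, and no
vertex carries two propositions.

\head{Plays, strategies and values.}
A \emph{play} is an infinite path $v_0v_1\ldots$, starting at $\vin$ unless
stated otherwise. Its coverage $\cov$ is the number of distinct goals on it,
and $\cov_T$ is the number of distinct goals among $v_0,\ldots,v_T$. A
\emph{strategy} of a player chooses a successor for each finite path that ends
in a vertex of that player. The \emph{value} $\val(v)$ is the largest coverage
that a strategy of the tester guarantees in plays starting at~$v$. Recording
the visited goals in the vertices gives a finite reachability game, so the
system has a strategy from $v$ that holds the coverage to at most $\val(v)$.
The \emph{maximal coverage} is $\val(\G)=\val(\vin)$.

\begin{definition}[Randomized testers]
A \emph{tester with $M$ memory states} is given by:
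\begin{enumerate}
\item a set $Q$ of size $M$, with an initial state;
\item for each $v\in V_1$ and $q\in Q$, a probability distribution on pairs
consisting of a successor of $v$ and a next memory state;
\item for each edge leaving $V_2$ and each $q\in Q$, a probability distribution
on the next memory state, used when the system takes that edge.
\end{enumerate}
The tester is \emph{memoryless} if $M=1$. Its \emph{patience} is the reciprocal
of the least positive probability in these distributions.
\end{definition}

Strategies of the system do not see the memory of the tester. This makes the
lower bounds stronger, and the proof of the upper bound does not use it.

\head{Worst-case time.}
Let $\Time(n,k,M)$ be the least $T$ with the following property. In every game
graph with at most $n$ vertices and at most $k$ goals, some tester with $M$
memory states has $\Pr[\cov_T\ge\val(\G)]\ge1/2$ against every strategy of the
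system.

\head{Patience and time.}
The next lemma turns lower bounds on time into lower bounds on patience.

\begin{lemma}\label{lem:patience}
Let a tester with $M$ memory states and patience at most $P$, where $P\ge2$,
play against a deterministic system strategy with $M'$ memory states. Put
$N=nMM'$ and $T=N\lceil 2P^N\ln n\rceil$, so that $\log T=O(N\log P)$. With
probability at least $1-1/n$, no vertex is visited for the first time after
step~$T$.
\end{lemma}

\begin{proof}
The vertex and the two memories form a Markov chain with $N$ states, whose
positive transition probabilities are at least $1/P$. From a state of the chain
from which a vertex $v$ can be reached, it is reached within $N$ steps with
probability at least $P^{-N}$. So $v$ is first visited after step $T$ with
probability at most $(1-P^{-N})^{T/N}\le n^{-2}$. Now sum over~$v$.
\end{proof}

\section{The Cost of Maximal Coverage}

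Subsection~\ref{sec:easy} recalls two easy cases for comparison.
Subsection~\ref{sec:upper} gives the upper bound for game graphs, and
Subsection~\ref{sec:lower} gives the lower bounds.

\subsection{Graphs and controllably recurrent games}\label{sec:easy}

If $V_2=\emptyset$, then a memoryless tester reaches the maximal coverage with
probability $1-\varepsilon$, using time and patience polynomial in
$n/\varepsilon$. An optimal play runs through a sequence of strongly connected
components. In each component that contains an edge, take a closed walk of
length at most $n^2$ through all its vertices, and choose edges in proportion
to their multiplicities on this walk. This is a random walk on an Eulerian
multigraph with at most $n^2$ edges, so its expected cover time is at most
$n^4$. It suffices to take the edge to the next component with probability
$\varepsilon/n^5$ at each opportunity.

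Now let the game be controllably recurrent, and suppose that fewer than
$\val(\G)$ goals have been covered. The tester can force a return to $\vin$
within $n$ steps. From there it can force an uncovered goal within $n$ more
steps, since otherwise the system could avoid these goals forever. The uniform
tester makes the required moves with probability at least $n^{-2n}$. So it
reaches the maximal coverage almost surely, in expected time $2^{O(n\log n)}$
and with patience at most~$n$.

\subsection{Game graphs: the upper bound}\label{sec:upper}

Fix an integer $m$ with $1\le m\le\val(\G)$. The \emph{depth} of a vertex is
$\delta(v)=\max\{0,m-\val(v)\}$. For $0\le d<m$ let
$U_d=\{v\mid\delta(v)\le d\}$, and note that $\vin\in U_0$. A \emph{$d$-trap}
is a nonempty set $C\subseteq U_d$ such that every tester vertex of $C$ has all
its successors in $C\cup(V\setminus U_d)$, and every system vertex of $C$ has
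some successor there.

\begin{lemma}\label{lem:trap}
Let $S\subseteq V$.
\begin{enumerate}
\item If $S$ contains a $d$-trap for every $0\le d<m$, then $|S\cap F|\ge m$.
\item If $S$ contains no $d$-trap, then $S\cap U_d$ has a linear order with the
following property. Call a successor of $v\in S\cap U_d$ \emph{good} if it is
in $U_d$, and either is outside $S$ or precedes $v$. Then every tester vertex
of $S\cap U_d$ has a good successor, and every system vertex of $S\cap U_d$ has
only good successors.
\end{enumerate}
\end{lemma}

\begin{proof}
We take the two assertions in turn.
\begin{enumerate}
\item From a vertex $v$ of a $d$-trap $C$, the system can keep the play in $C$
until it leaves $U_d$, and play optimally from then on. Hence
$\val(v)\le|C\cap F|+(m-d-1)$.

Let $g(\theta)$ be the number of goals in $S$ of value at most $\theta$. Let
$\theta\ge0$ be the largest integer with $g(\theta)\ge\theta$, and suppose that
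$\theta<m$. Take an $(m-\theta-1)$-trap $C\subseteq S$. All its vertices have
value greater than $\theta$; let $\theta'$ be the largest of these values. Then
$g(\theta')\ge g(\theta)+|C\cap F|\ge\theta+|C\cap F|\ge\theta'$, contrary to
the choice of $\theta$. So $|S\cap F|\ge g(\theta)\ge m$.

\item Start with $C=S\cap U_d$. While $C$ is nonempty it is not a $d$-trap. So
it contains a tester vertex with a successor in $U_d\setminus C$, or a system
vertex with all successors in $U_d\setminus C$. Remove this vertex from $C$ and
repeat. The order of removal has the required property.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\G$ be a game graph, let $1\le m\le\val(\G)$, $M\ge1$ and
$0<\varepsilon\le1/2$, and put $\ell=\lceil m/M\rceil$. There are a number $T$
with
\[
  \log T=O\bigl((1+n/\ell)^{\ell}\;n\log(n/\varepsilon)\bigr)
\]
and a tester with at most $M$ memory states and patience at most $T$, such that
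$\Pr[\cov_T\ge m]\ge1-\varepsilon$ against every strategy of the system.
\end{theorem}

\begin{proof}
The tester makes moves to depth $d+1$ so rare that a $d$-trap is covered before
any of them occurs. Put $\eta=\varepsilon/(4m)$.
\begin{enumerate}
\item \emph{The tester.}
Split the depths $0,\ldots,m-1$ into the blocks
$B_b=\{d<m\mid b\ell\le d<(b+1)\ell\}$. The memory states are the indices $b$
of the nonempty blocks, and the initial state is~$0$. For each $b$ we give every
vertex $u$ a weight $\mu_b(u)$. It is $1/n$ if $\delta(u)\le b\ell$, it is
$p_{\delta(u)}$ if $\delta(u)\in B_b\setminus\{b\ell\}$, and it is $0$
otherwise. Here, for $d\in B_b$ in increasing order,
\[
  w_d=\prod_{u\in U_d}\mu_b(u),\qquad
  T_d=\Bigl\lceil\frac{n^2}{\eta w_d}\Bigr\rceil,\qquad
  p_{d+1}=\frac{\eta}{nT_d}\quad\text{if }d+1\in B_b .
\]
Within a block, $T_d$ is nondecreasing and $p_d$ is nonincreasing. All weights
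are at most $1/n$.

For each tester vertex $v$ fix a successor $\best(v)$ of least depth. In memory
state $b$, the tester moves to each other successor $u$ with probability
$\mu_b(u)$, and to $\best(v)$ with the remaining probability, which is at least
$1/n$. Unless $b$ is the last state, the memory advances to $b+1$ after each
step, independently, with probability $\eta/T_{\max B_b}$.

\item \emph{Covering a $d$-trap.}
Fix $d\in B_b$ and a strategy of the system. Let $\theta_b$ be the time at which
the memory enters $b$, and let $S_t=\{v_0,\ldots,v_t\}$. Call the time $t$
\emph{open} if $S_t$ contains no $d$-trap. The open times form an initial
segment. An \emph{accident} is a step made in memory state $b$ in which either
the memory advances, or the tester moves from a vertex $v$ to a successor
outside $U_d$ other than $\best(v)$. Each step is an accident with conditional
probability at most $2\eta/T_d$.

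Suppose that $t$ is open and no accident has occurred before $t$. Then
$v_0,\ldots,v_t\in U_d$, by induction. Indeed, by Lemma~\ref{lem:trap}(2), a
system vertex of $S_t\cap U_d$ has all its successors in $U_d$, and a tester
vertex $v$ of $S_t\cap U_d$ has $\best(v)\in U_d$. Any other successor chosen
in an earlier memory state has depth less than $b\ell\le d$. Any other
successor chosen in state $b$ is in $U_d$ because there was no accident.

Suppose also that $t\ge\theta_b$, and apply Lemma~\ref{lem:trap}(2) to $S_t$.
If the tester keeps choosing good successors, then the play runs through
distinct vertices of $U_d$ and leaves $S_t$ within $n$ steps. While the memory
is $b$, a successor $u$ is chosen with probability at least $\mu_b(u)$. Hence,
with conditional probability at least $w_d$, the next $n$ steps contain an
accident or a visit to a new vertex.

There are fewer than $n$ new vertices to visit. So the expected time from
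$\theta_b$ until there has been an accident or the time is no longer open is at
most $n^2/w_d\le\eta T_d$. By Markov's inequality and the bound on accidents,
the time $\theta_b+T_d$ is open with probability at most $\eta+2\eta=3\eta$.

\item \emph{Success probability.}
Let $T^*=\max_dT_d$ and $T=2\lceil(nT^*/\eta)^2\rceil$. The patience is at most
$n(T^*/\eta)^2\le T$. The last memory state is entered after expected time at
most $nT^*/\eta$. So with probability at least $1-\eta$, all the times
$\theta_b+T_d$ are at most $T$. With probability at least
$1-(3m+1)\eta\ge1-\varepsilon$, therefore, $S_T$ contains a $d$-trap for every
$d<m$. Then $\cov_T\ge m$ by Lemma~\ref{lem:trap}(1).

\item \emph{The size of $T$.}
Put $y_d=\log(2n^3/(\eta^2w_d))$, so that $T_d$ and $1/p_{d+1}$ are at most
$2^{y_d}$. Let $n_d$ be the number of vertices of depth $d$. At the start of a
block $y_{b\ell}=O(n\log(n/\varepsilon))$, and within a block
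\[
  y_{d+1}=y_d+n_{d+1}\log(1/p_{d+1})\le(1+n_{d+1})\,y_d .
\]
By the inequality of arithmetic and geometric means, the product of the factors
$1+n_d$ over a block is at most $(1+n/\ell)^\ell$. This gives the bound
on~$T$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Game graphs: the lower bounds}\label{sec:lower}

We use one construction for both lower bounds. In it, a move towards a later
goal is irreversible. So if the tester has been in some situation $Z$ times
before, it can only afford a probability of about $1/Z$ of choosing the next
goal there. The system makes the tester repeat this choice several times in a
row, and the waiting times multiply.

\head{Column games.}
Let $r\ge2$, and let $\sigma_1,\ldots,\sigma_k$ be permutations of
$\{1,\ldots,r\}$ that fix~$1$. The \emph{column game} for these permutations has
$n=r(k+1)$ vertices and is defined as follows.
\begin{enumerate}
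\item \emph{Vertices.} The tester owns the \emph{hubs} $x_1,\ldots,x_r$, and
$\vin=x_1$. The system owns $k$ \emph{columns}, where column $i$ consists of
$s_{1,i},\ldots,s_{r,i}$.
\item \emph{Goals.} The goals are the vertices $t_i=s_{r,i}$.
\item \emph{Edges.} There is an edge from $x_{\sigma_i(j)}$ to $s_{j,i}$ for all
$i$ and $j$. For $j<r$, the successors of $s_{j,i}$ are $s_{j+1,i}$ and
$x_{\sigma_i(j+1)}$. For $i<k$, the successors of $t_i$ are $s_{1,i+1}$ and
$x_1$. The successors of $t_k$ are $t_k$ and $x_1$.
\end{enumerate}
The graph is strongly connected. A deterministic tester with $k$ memory states
can store the index $i$ of the current column, enter column $i$ from every hub,
and increase $i$ after $t_i$. It visits all column vertices in order, within
$2rk$ steps. So the maximal coverage is~$k$.

\head{The strategy of the system.}
The strategy $\tau$ runs through \emph{phases} $1,\ldots,k$. In phase $i$ it
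responds to the moves of the tester as follows.
\begin{itemize}
\item If the tester enters a column $i'<i$, the system follows that column to
$t_{i'}$ and returns to $x_1$.
\item If the tester moves to $s_{j,i}$ with $j<r$, the system moves to the hub
$x_{\sigma_i(j+1)}$.
\item If the tester moves to $t_i$, phase $i$ is \emph{completed}. The system
returns to $x_1$ and starts phase $i+1$, or stays at $t_k$ if $i=k$.
\item If the tester enters a column $i'>i$, it \emph{overshoots}. The system
follows the columns to $t_k$ and stays there, so $t_i$ is never visited.
\end{itemize}
This strategy has $k+1$ memory states. A play contains at most one overshoot,
and it covers all goals only if it completes all phases.

Fix a tester with $M$ memory states, playing against $\tau$. A
\emph{configuration} $c$ is a hub together with a memory state. Let
\begin{itemize}
\item $X_c(i)$ be the number of visits to $c$ in phase $i$;
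\item $Y_c(i)$ be the number of these visits at which the tester enters
column~$i$;
\item $Z_c(i)=\sum_{i'<i}X_c(i')$ be the number of visits to $c$ in earlier
phases.
\end{itemize}
Let $A_{j,i}$ be the number of visits to $x_{\sigma_i(j)}$ in phase $i$, and put
$A_{r+1,i}=1$. For $j<r$, the hub $x_{\sigma_i(j+1)}$ is entered in phase $i$
only from $s_{j,i}$. So if phase $i$ is completed, then for $1\le j\le r$,
\begin{equation}\label{eq:flow}
  A_{j,i}=\sum_cX_c(i)\qquad\text{and}\qquad A_{j+1,i}=\sum_cY_c(i),
\end{equation}
where $c$ ranges over the $M$ configurations at $x_{\sigma_i(j)}$. In particular
$A_{1,i}\ge\cdots\ge A_{r+1,i}=1$.

For $K>0$, call the pair $(c,i)$ \emph{$K$-lucky} if phase $i$ is completed and
\[
  X_c(i)<K\,Y_c(i)\,Z_c(i).
\]
The next lemma contains the whole probabilistic part of the argument. Its bound
does not depend on the number of pairs.

\begin{lemma}\label{lem:lucky}
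The expected number of $K$-lucky pairs is at most $K$.
\end{lemma}

\begin{proof}
Let $p_c(i)$ be the probability that the tester enters column $i$ from $c$. The
expected number of overshoots from $c$ into column $i$ is
$\Ex[p_c(i)Z_c(i)]$, with the convention $0\cdot\infty=0$. There is at most one
overshoot, so
\begin{equation}\label{eq:hazard}
  \sum_{c,i}\Ex[p_c(i)Z_c(i)]\le1 .
\end{equation}

We use Wiener's maximal inequality (see~\cite{Durrett}): if
$\xi_1,\xi_2,\ldots$ are independent, identically distributed and nonnegative,
with mean $p$, then
$\Pr[\sup_L(\xi_1+\cdots+\xi_L)/L>a]\le p/a$ for all $a>0$.

Condition on a history up to the start of phase $i$. This fixes $Z=Z_c(i)$, and
if $Z=0$ then $(c,i)$ is not lucky. Let $\xi_L$ indicate that the tester enters
column $i$ at the $L$-th visit to $c$ in phase $i$. If the visits run out,
extend the sequence by independent trials with the same probability. The
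$\xi_L$ are then independent with mean $p_c(i)$. If $(c,i)$ is $K$-lucky, the
average of the first $X_c(i)$ of them exceeds $1/(KZ)$. This has conditional
probability at most $Kp_c(i)Z$. Taking expectations and
using~\eqref{eq:hazard} proves the lemma.
\end{proof}

We first treat a fixed number of memory states, with games of size linear in
the number of goals.

\begin{theorem}\label{thm:fixed}
For all $M,L\ge1$ there is a column game with $k=L\,(M+1)!$ goals and
$n=(M+2)(k+1)$ vertices such that the following holds. If
\[
  \log(2T)<2^{\,L/(2M(M+1))-1},
\]
then every tester with $M$ memory states has $\Pr[\cov_T=k]\le4M/L$
against~$\tau$.
\end{theorem}

\begin{proof}
Let $r=M+2$. The sequence $\sigma_1,\ldots,\sigma_k$ consists of $L$
\emph{epochs}, each of which lists all $(M+1)!$ permutations that fix~$1$.
Consider a play with $\cov_T=k$, and say ``lucky'' for ``$2M$-lucky''.

We consider the $M(M+1)$ configurations at the hubs $x_2,\ldots,x_r$. If such a
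configuration has been visited $Z$ times so far, its \emph{rank} is $0$ for
$Z=0$. Otherwise its rank is the largest integer $h\ge1$ with
$2Z\ge2^{2^{h-1}}$.
\begin{enumerate}
\item \emph{One phase.}
Suppose that phase $i$ has no lucky pair, and that no rank increases during it.
By~\eqref{eq:flow}, for each $2\le j\le r$ there is a configuration $c_j$ at
$x_{\sigma_i(j)}$ with $Y_{c_j}(i)\ge A_{j+1,i}/M$. It is visited in phase $i$,
so its rank is positive. Since $(c_j,i)$ is not lucky,
\[
  X_{c_j}(i)\ge2A_{j+1,i}\,Z_{c_j}(i).
\]
For $j<r$ this gives $A_{j+1,i}\ge X_{c_{j+1}}(i)\ge Z_{c_{j+1}}(i)$, and hence
$2X_{c_j}(i)\ge2Z_{c_j}(i)\cdot2Z_{c_{j+1}}(i)$. If $c_j$ had rank $h$ and
$c_{j+1}$ had rank at least $h$, we would get $2X_{c_j}(i)\ge2^{2^h}$, and the
rank of $c_j$ would increase. So the ranks of $c_2,\ldots,c_r$ are strictly
decreasing.

\item \emph{One epoch.}
We claim that some rank increases in every epoch without a lucky pair. Suppose
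not, so that the ranks are constant during the epoch. For each hub $y\ne x_1$,
list the ranks of its configurations as $\rho_1(y)\ge\cdots\ge\rho_M(y)$. For
$j=1,\ldots,M$, let $y_j$ minimize $\rho_j$ among the hubs other than
$x_1,y_1,\ldots,y_{j-1}$. Let $y_{M+1}$ be the remaining hub. Some column of the
epoch uses the order $x_1,y_1,\ldots,y_{M+1}$. By part~1 there are ranks
$g_1>\cdots>g_{M+1}$ such that $g_j$ occurs in the list of $y_j$.

We have $g_1\le\rho_1(y_1)$. If $g_j\le\rho_j(y_j)$, then
$g_{j+1}<\rho_j(y_j)\le\rho_j(y_{j+1})$, so $g_{j+1}$ occurs after position $j$
in the list of $y_{j+1}$. For $j<M$ this gives
$g_{j+1}\le\rho_{j+1}(y_{j+1})$. For $j=M$ it is impossible, which proves the
claim.

\item \emph{The whole play.}
If there are fewer than $L/2$ lucky pairs, then the final ranks add up to more
than $L/2$. Some configuration then has rank $h>L/(2M(M+1))$. It is visited at
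most $T$ times, so $\log(2T)\ge2^{h-1}$, contrary to the hypothesis. Thus
$\cov_T=k$ implies that there are at least $L/2$ lucky pairs. By
Lemma~\ref{lem:lucky} and Markov's inequality, this has probability at most
$4M/L$.\qedhere
\end{enumerate}
\end{proof}

For large $M$ we use many hubs, always in the same order.

\begin{theorem}\label{thm:tradeoff}
Let $M,d\ge1$ be integers and let $R\ge2$. Let $k\ge6Md$ and $r\ge4dR\log R$,
and consider the column game with $n=r(k+1)$ vertices in which every $\sigma_i$
is the identity. If $\log(2T)<R^d$, then every tester with $M$ memory states has
$\Pr[\cov_T=k]\le16/n$ against~$\tau$.
\end{theorem}

\begin{proof}
Consider a play with $\cov_T=k$, and put $a_{j,i}=\log(2A_{j,i})$. Then
$1=a_{r+1,i}\le\cdots\le a_{1,i}<R^d$. Call a \emph{cell} $(j,i)$, with
$j\le r$, \emph{lucky} if $(c,i)$ is $2$-lucky for some configuration $c$ at
$x_j$. Call it \emph{growing} if $a_{j,i}\ge(1+1/R)\,a_{j+1,i}$.
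\begin{enumerate}
\item \emph{Few cells are growing.}
Let $\Gamma$ be the number of growing cells. Since $\log(1+1/R)\ge1/R$,
\[
  \frac{\Gamma}{R}\le\sum_{j,i}\log\frac{a_{j,i}}{a_{j+1,i}}
  =\sum_i\log a_{1,i}<kd\log R\le\frac{rk}{4R}.
\]
So $\Gamma<rk/4$.

\item \emph{Few cells are neither growing nor lucky.}
Fix $j$ and an integer $0\le h<d$. Let $J$ be the set of columns $i$ such that
$R^h\le a_{j+1,i}<R^{h+1}$ and $(j,i)$ is neither growing nor lucky. We claim
that $|J|\le3M$.

For $i\in J$ define $z_i\in\mathbb{R}^M$ by $z_i(c)=Y_c(i)/A_{j+1,i}$, where
$c$ ranges over the configurations at $x_j$. By~\eqref{eq:flow} it is a
probability vector. Put
\[
  \beta_i=\sum_{i'\in J,\ i'<i}\langle z_i,z_{i'}\rangle,
  \qquad A^*=\min_{i'\in J}A_{j+1,i'} .
\]
The cell $(j,i)$ is not lucky, and $Z_c(i)\ge\sum_{i'<i}Y_c(i')$. Therefore
\[
  A_{j,i}\ \ge\ 2\sum_cY_c(i)Z_c(i)
  \ \ge\ 2\sum_{i'\in J,\ i'<i}\ \sum_cY_c(i)Y_c(i')
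  \ \ge\ 2A_{j+1,i}\,A^*\beta_i .
\]
If $\beta_i\ge1$, then
$a_{j,i}\ge a_{j+1,i}+\log(2A^*)\ge a_{j+1,i}+R^h$, and the cell is growing.
So $\beta_i<1$ for all $i\in J$. The coordinates of $\sum_{i\in J}z_i$ add up
to $|J|$, and the Cauchy--Schwarz inequality gives
\[
  \frac{|J|^2}{M}\le\Bigl\|\sum_{i\in J}z_i\Bigr\|^2
  =\sum_{i\in J}\bigl(\|z_i\|^2+2\beta_i\bigr)\le3|J| .
\]
This proves the claim. Summing over $j$ and $h$, at most $3Mdr\le rk/2$ cells
are neither growing nor lucky.
\end{enumerate}
Hence more than $rk/4$ cells are lucky. By Lemma~\ref{lem:lucky} and Markov's
inequality, this has probability at most $8/(rk)\le16/n$.
\end{proof}

\begin{corollary}\label{cor:main}
The worst-case time satisfies the following bounds.
\begin{enumerate}
\item For every fixed $M$, $\ \log\log\Time(n,n,M)=\Theta(n)$.
\item If $k\ge6M$, $n\ge k^3$ and $n$ is large enough, then
$\log\log\Time(n,k,M)=\Theta((k/M)\log n)$.
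\item If $n/M$ is large enough, then
$\log\log\Time(n,n,M)=\Omega(\sqrt{n/M})$.
\end{enumerate}
Only the constant in the lower bound of the first item depends on $M$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, since $(1+n/\ell)^\ell$
is at most $2^n$ for $\ell\le n$, and is always at most $(n+1)^\ell$. The lower
bound in the first item is Theorem~\ref{thm:fixed}. For the second, apply
Theorem~\ref{thm:tradeoff} with $d=\lfloor k/(6M)\rfloor$, $R=n^{1/4}$ and
$r=\lfloor n/(k+1)\rfloor$. The condition on $r$ holds for large $n$ because
$n/k^2\ge n^{1/3}$, and we obtain $\log(2\Time)\ge n^{d/4}$. For the third,
apply it with $d=\lfloor\sqrt{n/(28M)}\rfloor$, $R=2$, $r=4d$ and $k=6Md$. The
game has at most $28Md^2\le n$ vertices, and $\log(2\Time)\ge2^d$.
\end{proof}

\head{Lower bounds on patience.}
Consider a tester with patience at most $P$, where $P\ge2$, that covers all
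goals in one of these games with probability $1/2$, with no limit on time.
Apply Lemma~\ref{lem:patience} to $\tau$. With probability at least $1/2-1/n$
the tester covers all goals within $T$ steps, where
$\log T=O(nMk\log P)=O(n^3\log P)$. So each of the three lower bounds on
$\log\Time$ also holds for $\log P$, up to a factor $O(n^3)$. For fixed $M$ we
get $P\ge2^{2^{\Omega(n)}}$. In the games of the second item, if
$P\le2^{n^c}$ with $c\ge1$, then $n^{d/4}=O(n^{c+3})$ and hence
$M=\Omega(k/c)$. Recall that $k$ memory states suffice there without any
randomization.

\section{The Cost of Partial Coverage}

In a column game an overshoot can cost the tester as little as one goal. We now
show that a memoryless tester can be denied nearly all goals.

\begin{theorem}\label{thm:partial}
For every $k\ge5$ there is a game graph with $k$ goals and $n=(2k^5+1)k$
vertices such that the following assertions hold.
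\begin{enumerate}
\item A deterministic tester with $k$ memory states covers all goals within
$O(nk)$ steps.
\item For every memoryless tester and every $T\ge1$, the system has a
deterministic strategy with at most $k$ memory states for which
\[
  \Ex[\cov_T]\le10+5\log_k(1+\ln T).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r=k^5$.
\begin{enumerate}
\item \emph{The game.}
For $1\le j\le r$ and $1\le i\le k$ there are a tester vertex $x_{j,i}$ and a
system vertex $s_{j,i}$. The goals are further system vertices
$t_1,\ldots,t_k$, and $\vin=t_1$. The edges are
\[
\begin{array}{ll}
  x_{j,i}\to s_{j,i}, &\qquad x_{j,i}\to x_{j,i+1}\ \text{ if }i<k,\\[2pt]
  s_{j,i}\to t_i, &\qquad s_{j,i}\to x_{j+1,i'}\ \text{ if }j<r\text{ and }i'\le i,\\[2pt]
  t_i\to x_{j,i'} &\qquad\text{for all $j$ and all }i'\le i .
\end{array}
\]
We call $x_{j,1},\ldots,x_{j,k}$ the $j$-th \emph{ladder}. The tester descends a
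ladder and stops at some level $i$. The system then concedes $t_i$, or sends the
tester to the next ladder, at level $i$ or above.

Suppose that $t_1,\ldots,t_{i-1}$ are covered and the play is at $t_{i-1}$. If
the tester stops at level $i$ on every ladder, it reaches $t_i$ after at most
$r$ ladders, that is, within $O(rk)$ steps. This proves the first assertion.

\item \emph{A cheap ladder.}
Fix a memoryless tester and put $H=1+\ln T$. We may assume $H\le k^k$, since
otherwise the claimed bound exceeds $k$. Let $q_{j,i}$ be the probability of the
move from $x_{j,i}$ to $x_{j,i+1}$, with $q_{j,k}=0$. Define
\[
  a_{j,i}=\min\{H,\ \ln(1/q_{j,i})\},\qquad
  D_{j,i}=1+\sum_{j'>j}a_{j',i}\quad(0\le j\le r).
\]
Thus $q_{j,i}\le e^{-a_{j,i}}$, with equality if $a_{j,i}<H$. We claim that
some $j\ge1$ satisfies
\begin{equation}\label{eq:cheap}
  a_{j,i}\le D_{j,i}/k^2\qquad\text{for all }i .
\end{equation}
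Otherwise $\prod_iD_{j-1,i}>(1+k^{-2})\prod_iD_{j,i}$ for every $j\ge1$. As
$D_{r,i}=1$ and $D_{0,i}\le1+rH$, this gives $(1+k^{-2})^r<(1+rH)^k$. Taking
logarithms yields $k^2<\log(1+rH)\le1+(k+5)\log k$, which is false for $k\ge5$.

Fix such a $j$ and write $D_i=D_{j,i}$. Since $a_{j,k}=H$, we have
$D_k\ge k^2H$, and in particular $j<r$.

\item \emph{The strategy of the system.}
The system stores a level $b$, the \emph{base}, which is initially $1$. A base
is \emph{final} if $D_b\ge H$. If $b$ is not final, the \emph{next base} $b'$ is
the least $i>b$ with $D_i>kD_b$. It exists because $D_k\ge k^2H$. The numbers
$D_b$ start at $1$ or more and grow by a factor greater than $k$ from each base
to the next. So there are at most $2+\log_kH$ bases.

The play is divided into rounds. Each round starts at a goal $t_i$ with
$i\ge b$, from which the system moves to $x_{j,b}$. When the tester stops at
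$s_{j',i}$, where necessarily $j'\ge j$ and $i\ge b$, the system applies the
first of these rules that fits.
\begin{enumerate}
\item If $j'=j$, $b$ is not final and $i\ge b'$, it moves to $t_i$ and makes
$b'$ the base. We call the round an \emph{advance}.
\item If $i=b$, it moves to $t_b$.
\item If $j'<r$, it moves to $x_{j'+1,b}$.
\item It moves to $t_i$. We call the round a \emph{leak}.
\end{enumerate}

\item \emph{Counting the goals.}
A leak requires the tester to descend from level $b$ on every ladder after the
$j$-th. So, given the past, a round with base $b$ is a leak with probability at
most $\prod_{j'>j}q_{j',b}\le e^{1-D_b}$.

Let $b$ be a base that is not final. For $b\le i<b'$ we have $D_i\le kD_b$, and
\eqref{eq:cheap} gives $a_{j,i}\le D_b/k<H$. So a round with base $b$ is an
advance with probability
\[
  \prod_{b\le i<b'}q_{j,i}=\exp\Bigl(-\sum_{b\le i<b'}a_{j,i}\Bigr)\ge e^{-D_b}.
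\]
The expected number of rounds with base $b$ is therefore at most $e^{D_b}$, and
the expected number of leaks among them is at most $e$. For a final base, at
most $T$ rounds start before time $T$, and the expected number of leaks among
them is at most $Te^{1-H}=1$.

Every goal visited is $t_b$ for some base $b$, or ends an advance, or ends a
leak. Each base thus accounts for at most $2+e<5$ goals in expectation, and
$\Ex[\cov_T]\le5(2+\log_kH)$.\qedhere
\end{enumerate}
\end{proof}

\head{Tightness.}
In these games $k=\Theta(n^{1/6})$, so the bound is $O(1+\log\log T/\log n)$.
Conversely, apply Theorem~\ref{thm:upper} with $M=1$ and $\varepsilon=1/2$. For
large $n$ it gives a tester that covers any number $m\le\val(\G)$ of goals
within $2^{n^{m+2}}$ steps. So in every large game some memoryless tester
covers at least
\[
  \min\bigl\{\val(\G),\ \lfloor\log\log T/\log n\rfloor-2\bigr\}
\]
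goals within $T$ steps, with probability at least $1/2$. For $T\ge2^{n^3}$ the
two bounds agree up to a constant factor, until all goals are covered.

\head{Probabilities of polynomial length.}
Let a memoryless tester have patience at most $2^{n^c}$, where $c\ge1$. Choose
$T$ as in Lemma~\ref{lem:patience} with $M'=k$, so that $\log T=O(n^{c+2})$.
Against the strategy of Theorem~\ref{thm:partial} we get
$\Ex[\cov]\le\Ex[\cov_T]+k/n=O(c)$, although the play goes on forever.

\section{Extensions}\label{sec:ext}

We end with two changes to the coverage criterion and with the questions that
we leave open.

\paragraph{State coverage.}
The lower bounds in terms of $n$ persist when every vertex is a goal. In a
column game, replace each $t_i$ by a path of $r$ vertices, entered at its first
vertex and left at its last. The self-loop of $t_k$ stays on the last vertex.
This at most doubles $n$. The deterministic tester visits $x_1$ and all
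$k(2r-1)$ column vertices. A play that misses one of the new paths visits at
most $k(2r-1)$ vertices, because there are only $r$ hubs. So the maximal state
coverage requires all phases to be completed. The proofs of
Theorems~\ref{thm:fixed} and~\ref{thm:tradeoff} only count moves at hubs, and
they apply unchanged. Hence the first and third items of
Corollary~\ref{cor:main} hold for state coverage.

In the game of Theorem~\ref{thm:partial}, replace each goal by a path of $n$
vertices. The new game has $\Theta(k^7)$ vertices and maximal state coverage at
least $nk$. For $T$ steps, every memoryless tester can be held to an expected
fraction $O((1+\log_k(1+\ln T))/k)$ of the maximal coverage.

\paragraph{Goals with two vertices.}
Theorem~\ref{thm:upper} fails as soon as a proposition may label two vertices.
Let the system first choose between vertices labeled $a$ and $b$. Both lead to
one tester vertex, whose successors are two absorbing vertices labeled $a$ and
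$b$. The maximal coverage is $2$. Against a memoryless tester, the system picks
the label that the tester is more likely to pick, and then both labels are
covered with probability at most $1/2$.

\paragraph{Open questions.}
When $M$ grows with $n$ and the number of goals is unrestricted, our bounds do
not meet. For $M\le n$, Theorem~\ref{thm:upper} gives
$\log\log\Time(n,n,M)=O((n/M)\log(M+1)+\log n)$, against the lower bound
$\Omega(\sqrt{n/M})$. Also, Theorem~\ref{thm:partial} is proved for memoryless
testers only. We do not know how many memory states are needed to reach a
constant fraction of the maximal coverage in singly exponential time.

\end{document}
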